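# HOW LARGE CAN THE RATIO CLASS BE? A SHARP LIMIT ON CONSISTENT SHADOW CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A shadow variable can identify treatment effects in an observational population from a trial whose participants were selected on their potential outcomes. Causal Fusion with Shadow Calibration (CFSC) estimates these effects consistently when the target-to-trial outcome density ratio lies in a fixed compact class. We determine how far that class can be enlarged. Consider bounded outcomes, no covariates, a complete shadow, and unknown continuous positive trial densities. Take any Borel class of ratios that is closed under rescaling, has each member bounded away from zero, and contains the positive real-analytic functions, so that selection strength has no known cap. We prove that **a pointwise consistent estimator of the target average effect exists if and only if the class is covered by countably many compact subsets of $L^1$**. Thus Hölder ratios of unknown order permit consistency, but bounded continuous ratios do not. Moreover, any estimator that is consistent in all real-analytic populations fails in some population whose ratios are uniformly within $\varepsilon$ of one. Allowing covariates, we give convex estimators that are consistent under a known approximation rate and a moment condition, or under a known bound on selection or confounding.

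## 1 INTRODUCTION

A randomized controlled trial (RCT) gives an unbiased comparison for the people who join it. An observational study (OBS) covers the population of interest, but its treatment choices may be confounded. When trial participation depends on potential outcomes, neither source alone gives the target effect. CFSC (Anonymous, 2027) addresses this with a shadow variable $Z$ that predicts outcomes but is excluded from selection. The shift in $Z$ between sources identifies the density ratio $r_a$ between the target and trial laws of each potential outcome.

Identification requires no smoothness of $r_a$. The consistency theorem for CFSC requires much more: the true and fitted ratios must belong to one class that is fixed in advance and compact in the uniform norm. An analyst would prefer to assume only that selection is bounded, and to let the fitted class grow slowly with the sample. Under ignorable selection with bounded outcomes, universally consistent regression makes advance knowledge of smoothness unnecessary.

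We show that shadow calibration does not have this property. The obstruction applies to every estimator and concerns convergence in one fixed population. Its source is that the trial law must itself be learned. Oscillations in the ratio and in the shadow's conditional law can be too fine to see, while their product visibly shifts the target law of $Z$. Mild selection can then imitate severe selection at infinitely many sample sizes.

We make three contributions, all for bounded outcomes and a complete shadow.

- **A characterization.** With no covariates and continuous positive trial densities, an uncapped ratio class (Definition 1) permits consistent estimation exactly when countably many $L^1$-compact sets cover it (Theorem 1).
- **A failure of adaptation.** In the same setting, real-analytic populations and nearly unselected populations each admit a consistent estimator, but their union does not. The error can approach the full outcome range (Theorem 2).
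- **Consistent estimators.** With covariates, we estimate the average effect under a known approximation rate and a moment condition, or under a known bound on selection or confounding (Theorem 3). A confounding bound cannot be exploited by a method that ignores OBS treatments and outcomes (Corollary 1).

## 2 RELATED WORK

### 2.1 Shadow Variables and Data Fusion

Experimental grounding corrects an observational contrast using a trial whose effects transport (Kallus et al., 2018). CFSC replaces transportability with shadow-variable identification (d'Haultfoeuille, 2010; Miao et al., 2015). Li et al. (2023) obtain root-$n$ inference for shadow-variable means under a representer condition, and Bücker (2026) studies vanishing relevance. Our lower bound holds even when the shadow's correlation with both potential outcomes is near one.

### 2.2 Consistency in Inverse Problems

Compactness is a classical sufficient condition for consistency (Newey & Powell, 2003). Chen & Pouzo (2012) allow noncompact classes by tying a penalty to the sieve approximation error. Our first estimator is an instance of their principle; the new point is that the required advance knowledge is necessary.

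The closest negative results concern uniform guarantees or stability. Completeness cannot be tested with uniform size and nontrivial power (Canay et al., 2013), and identified functionals can be discontinuous (Maclaren & Nicholson, 2019). Graham & Rotnitzky (2026) establish obstacles to locally uniform inference, and note that a uniform density-ratio bound helps restore continuity in the shadow model. These results do not exclude pointwise consistency. Bakushinskii (1984) excludes convergent regularization when a deterministic noise level is unknown, but that result does not automatically extend to statistical noise (Becker, 2011). Here the unknown approximation error of the operator plays the role of the noise level.

Topological conditions for consistency go back to Le Cam & Schwartz (1960); see also Dembo & Peres (1994). We borrow the idea of correlated fine-scale perturbations from Robins & Ritov (1997), and a standard localization step from Hurewicz-type theorems (Kechris, 1995).

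## 3 THEORY

### 3.1 Problem Setup

We observe independent i.i.d. samples of $(X,Z,A,Y)$ from the sources $S\in\{\mathrm{RCT},\mathrm{OBS}\}$. Treatment $A$ is binary, $Y(0),Y(1)\in[0,1]$, and $X,Z$ take values in unit cubes. The estimand is
$$\psi=\mathbb E[Y(1)-Y(0)\mid S=\mathrm{OBS}].$$

**Assumption 1** (Identifying conditions). *For each arm $a$:*

*(i) $Y=Y(A)$. In the RCT, $A\perp(Y(0),Y(1),Z)\mid X$, with treatment probabilities bounded away from zero and one.*

*(ii) The OBS law of $(X,Y(a))$ is absolutely continuous with respect to its RCT law.*

*(iii) $Z\perp S\mid X,Y(a)$.*

*(iv) For integrable $h$, $\mathbb E[h(X,Y(a))\mid X,Z,S=\mathrm{RCT}]=0$ implies $h=0$ almost surely in the RCT.*

These conditions identify $\psi$ (Anonymous, 2027, Theorem 1). Part (iv) is the strongest form of the completeness assumption made there. OBS treatment may be arbitrarily confounded.

Let $\mathcal M$ contain the populations satisfying Assumption 1 in which there are no covariates, $Z$ is scalar, the trial is randomized 1:1, and both treatments occur in the OBS. We also require the trial density of each $(Y(a),Z)$ to be continuous and positive on $[0,1]^2$. Write $r_a$ for the OBS-to-RCT density ratio of $Y(a)$.

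**Definition 1** (Ratio class). *A ratio class is a Souslin subset $\mathcal G$ of $L^1[0,1]$ that is closed under multiplication by positive constants and whose members are each bounded away from zero. It is* uncapped *if it contains every positive real-analytic function on $[0,1]$. Set $\mathcal M(\mathcal G)=\{P\in\mathcal M:r_0,r_1\in\mathcal G\}$.*

A Souslin set is a continuous image of a Polish space; every Borel set qualifies. Call a set *σ-precompact* if countably many $L^1$-compact sets cover it.

Fix any sequence of sample sizes, indexed by $n$, along which both sources grow to infinity. An estimator $\widehat\psi_n$, possibly randomized, is *consistent on a model* if it converges in probability to $\psi$ at each fixed population in the model.

### 3.2 The Boundary of Consistency

**Theorem 1** (Characterization). *For an uncapped ratio class $\mathcal G$, the following are equivalent.*

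*(i) Some estimator is consistent on $\mathcal M(\mathcal G)$.*

*(ii) $\mathcal G$ is σ-precompact.*

*(iii) There is one sequence $\omega_k\to0$ such that each $r\in\mathcal G$ is within $O(\omega_k)$ in $L^1$ of a function constant on dyadic intervals of length $2^{-k}$. The implied constant may depend on $r$.*

CFSC's class can therefore be enlarged in two ways: uniform compactness becomes $L^1$ compactness, and one set becomes countably many. Among uncapped classes, no further enlargement is possible.

Let $\mathcal M_{\rm an}\subset\mathcal M$ require real-analytic trial densities and positive real-analytic ratios. Let $\mathcal M_\varepsilon\subset\mathcal M$ require continuous ratios with $\|r_a-1\|_\infty\le\varepsilon$.

**Theorem 2** (No adaptation between smooth and mild selection). *Fix $\varepsilon,p\in(0,1)$.*

*(a) Each of $\mathcal M_{\rm an}$ and $\mathcal M_\varepsilon$ admits a consistent estimator.*

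*(b) If $\widehat\psi_n$ is consistent on $\mathcal M_{\rm an}$, there is a population in $\mathcal M_\varepsilon$ at which*
$$\limsup_{n\to\infty}\ \Pr\big(\widehat\psi_n-\psi>1-p-\varepsilon\big)=1.$$
*In this population the OBS treated fraction is $p$, and the trial correlation of $Z$ with each potential outcome exceeds $1-\varepsilon$.*

The quantity $1-p$ is the share of the target whose treated outcome is unobserved. Along a subsequence, the estimator errs by almost as much as if it had misplaced all those outcomes by the full range. Yet the trial-only estimate has bias at most $2\varepsilon$ in that population.

The proof uses shadow laws for which the conditional law at $Y(1)=1$ equals the mixture produced by the hidden target outcomes. This is compatible with completeness, because no outcome density has an atom at $1$. A smooth ratio concentrated near $1$ then fits the data almost exactly, and invisible oscillations let the true, mild ratio absorb the remaining discrepancy. Proofs are in Appendix A.

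## 4 METHODOLOGY

We now allow covariates and impose only Assumption 1. Fix an arm $a$ and put $W=(X,Y)\in[0,1]^{d+1}$. Let $P$ be the law of $(W,Z)$ in trial arm $a$. Let $F$ be the target law of $(X,Y(a))$, and $\rho=dF/dP_W$. The OBS reveals the part
$$G(\cdot)=\Pr(W\in\cdot,\ A=a\mid S=\mathrm{OBS})\le F.$$

**Moment matching.** Enumerate the monomials $t_1,t_2,\ldots$ in $(x,z)$ by degree, and define
$$M(g)=\sum_{j\ge1}2^{-j}\big|\mathbb E_P[g(W)t_j]-\mathbb E_{\rm OBS}[t_j]\big|.$$
Hats denote empirical versions. Partition $[0,1]^{d+1}$ into dyadic cells $C$ of side $2^{-k}$. Let $\mathcal S_k$ contain the functions with a constant value $g_C\in[0,k]$ on each cell.

**Calibration with a known rate.** Choose a positive sequence $\omega_k\to0$ and an increasing convex function $\Phi$ with $\Phi(0)=0$ and $\Phi(s)/s\to\infty$. Minimize over $\mathcal S_k$
$$\widehat M(g)+\lambda_k\widehat{\mathbb E}_P\Phi(g),\qquad \lambda_k=\{\omega_k+k/\Phi(k)+1/k\}^{1/2}.\tag{1}$$

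**Calibration with a known bound.** Choose $\Gamma<\infty$, set $\Phi(s)=s$, and minimize over $\mathcal S_k$
$$\widehat M(g)+\sum_C\big\{g_C\widehat P_W(C)-\Gamma\widehat P_W(C)-\Gamma\widehat G(C)\big\}_+.\tag{2}$$

Both programs are convex. In both, take the largest $k$ with $\{k+\Phi(k)\}2^{k(d+1)}\le \underline n^{1/4}$, where $\underline n$ is the smaller of the arm size and the OBS size. For a measurable minimizer $\widehat g$, set $\widehat\mu_a=\widehat{\mathbb E}_P[Y\widehat g(W)]$. Return $\widehat\psi=\widehat\mu_1-\widehat\mu_0$.

**Theorem 3** (Consistency). *Under Assumption 1, $\widehat\psi\to\psi$ in probability if, in each arm, one of the following holds.*

*(A) Program (1) is used and $\mathbb E_P\Phi(\rho)<\infty$. In addition, either $\rho$ is within $O(\omega_k)$ in $L^1(P_W)$ of a level-$k$ cellwise constant function, or the law of $Z\mid W=w$ varies by $O(\omega_k)$ in total variation, uniformly over level-$k$ cells.*

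*(B) Program (2) is used and $F\le\Gamma(P_W+G)$.*

In (A), $\omega_k=1/k$ covers every Hölder order. Condition (B) holds if $\rho\le\Gamma$. It also holds if $\Pr(A=a\mid X,Y(a),\mathrm{OBS})\ge1/\Gamma$, however large $\rho$ is.

**Corollary 1** (OBS outcomes matter for estimation). *Let $\mathcal G$ be uncapped and not σ-precompact, and let $\Gamma\ge2$. Consider the populations in $\mathcal M(\mathcal G)$ with $\Pr(A=a\mid Y(a),\mathrm{OBS})\ge1/\Gamma$ for both arms. Program (2) is consistent on this model. No estimator using only the trial and the OBS values of $Z$ is.*

The recovery stage of CFSC uses only these latter inputs. They suffice for identification, but not for consistency on this model.

## 5 EXAMPLES

Table 1 applies the results within $\mathcal M$. Ratios are individually bounded away from zero, and constants are unknown unless stated.

**Table 1: Existence of a consistent estimator.**

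| What is assumed | Exists? | Reason |
|---|---|---|
| Ratios are Hölder of some order, or of bounded variation | Yes | Theorem 1 |
| Ratios are continuous, bounded, or in a given $L^s$ | No | Theorem 2 |
| Ratios are bounded and the law of $Z\mid Y(a)$ is Hölder or known | Yes | Theorem 3(A) |
| Ratios are at most a known $\Gamma$ | Yes | Theorem 3(B) |
| OBS treatment probabilities given $Y(a)$ are at least a known $1/\Gamma$ | Yes | Theorem 3(B) |
| The population is in $\mathcal M_{\rm an}\cup\mathcal M_\varepsilon$ | No | Theorem 2 |

The third row shows that the obstruction for bounded ratios comes from learning the trial law. The fourth shows that "uncapped" cannot be removed from Theorem 1. Appending independent covariates, which an estimator could simulate, extends the negative results to any covariate dimension. The confounding correction in CFSC is then a single constant.

## 6 CONCLUSION

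For uncapped ratio classes and unknown continuous trial laws, the compactness assumption in CFSC is necessary up to countable unions and a change of norm. Knowing that selection is bounded is not enough, while knowing the bound is.

The characterization does not cover every capped class, and our positive results concern average effects without rates. The failing shadows are complete for all integrable functions, but not for measures with atoms.

## A ADDITIONAL DETAILS

### A.1 A Family of Populations

Fix a positive real-analytic density $m$ on $[0,1]$, a fraction $p\in(0,1)$, and $\sigma>0$. In Sections A.1–A.3, $\langle f,g\rangle=\int fg\,m\,dy$, $L^1$ means $L^1(m)$, and $\|\cdot\|$ is the uniform norm. A *weight* is an almost everywhere positive $u$ with $\langle u,1\rangle=1$.

Let $\mathcal K$ be the set of continuous positive functions $q(v\mid y)$ on $[0,1]^2$ with $\int q(v\mid y)\,dv=1$. It is Polish in the uniform topology. For a finite signed measure $\nu$, write
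$$Q\nu(v)=\int q(v\mid y)\,\nu(dy),$$
and write $Qg$ when $\nu=gm\,dy$. Decorations on $Q$ match those on $q$. Call $q$ *complete* if $Q$ is injective on $L^1$.

Let $\kappa\in\mathcal K$ be the kernel proportional, in $v$, to $\exp\{-(v-y)^2/(2\sigma^2)\}$. It is real-analytic. It is also complete, since the Laplace transform of a nonzero integrable function on $[0,1]$ cannot vanish on an interval.

Given $q\in\mathcal K$ and a weight $u$, put $r=p+(1-p)u$ and define a population $P_{q,u}$ as follows.

- $Y(1)$ has density $m$ in the RCT and $rm$ in the OBS.
- In both sources, $Y(1)\to V\to Y(0)\to Z$ is a Markov chain with successive kernels $q,\kappa,\kappa$. The variable $V$ is unobserved.
- RCT treatment is a fair coin. OBS treatment has probability $p/r(Y(1))$ given all these variables.

The Markov structure gives exclusion in both arms. Both trial densities are continuous and positive. If $q$ is complete, Assumption 1(iv) holds because compositions of injective operators are injective, so $P_{q,u}\in\mathcal M$. Its ratios are
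$$r_1=r,\qquad r_0(y)=\mathbb E[r(Y(1))\mid Y(0)=y,\mathrm{RCT}].$$
The ratio $r_0$ is always positive and real-analytic. If $q$ is complete and both $q$ and $u$ are positive and real-analytic, then $P_{q,u}\in\mathcal M_{\rm an}$.

We give the estimator *enriched records*. A trial record is $(Y(1),V)$, with density $mq$. An OBS record is either $(A=1,Y(1),V)$, with density $pmq$, or $(A=0,V)$, with density $(1-p)Qu$. The actual data can be simulated from these records without knowing $(q,u)$. Also,
$$\psi(q,u)=p\langle y,1\rangle+(1-p)\langle y,u\rangle-\mathbb E[Y(0)\mid\mathrm{OBS}].\tag{3}$$
The last term is the OBS expectation of a fixed bounded function of $V$.

### A.2 Three Lemmas

**Lemma 1** (Approximation). *Complete real-analytic kernels are dense in $\mathcal K$.*

*Proof.* By Stone–Weierstrass, approximate $q$ by $\sum_{j=0}^Ja_j(y)\cos(\pi jv)$ with polynomials $a_j$. Since $q$ integrates to one in $v$, replacing $a_0$ by $1$ at most doubles the error. Add
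$$s\sum_{l\ge1}2^{-l}y^l\cos\{\pi(J+l)v\}$$
with $s>0$ small. The result is real-analytic, belongs to $\mathcal K$, and is close to $q$. If it annihilates $g$, taking cosine coefficients gives $\langle g,y^l\rangle=0$ for all $l\ge0$. Hence $g=0$. ∎

**Lemma 2** (Pinning the endpoint). *Let $q\in\mathcal K$ and let $\nu$ be a probability measure with $\nu\{1\}<1$. For small $\delta>0$ there is $q^\delta\in\mathcal K$, equal to $q$ for $y\le1-\delta$, such that*
$$Q^\delta\nu=q^\delta(\cdot\mid1),\qquad \limsup_{\delta\to0}\|q^\delta-q\|\le\frac{\|Q\nu-q(\cdot\mid1)\|}{1-\nu\{1\}}.$$
*If $\nu\{1\}=0$, then also $\|Q^\delta\nu-Q\nu\|\to0$.*

*Proof.* Put $\tau(y)=\{1-(1-y)/\delta\}_+$ and
$$D_\delta=\frac{\int(1-\tau)q\,d\nu}{\int(1-\tau)\,d\nu},\qquad q^\delta=(1-\tau)q+\tau D_\delta.$$
Then $q^\delta\in\mathcal K$ and $Q^\delta\nu=D_\delta=q^\delta(\cdot\mid1)$. As $\delta\to0$,
$$D_\delta-q(\cdot\mid1)\longrightarrow\frac{Q\nu-q(\cdot\mid1)}{1-\nu\{1\}}$$
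uniformly. Finally, $q^\delta-q=\tau(D_\delta-q)$ is supported on $y\ge1-\delta$, and $q$ is uniformly continuous. ∎

The next lemma is a concrete form of the Gelfand–Phillips property of $L^1$.

**Lemma 3** (Hidden oscillations). *If a set of weights is not precompact in $L^1$, it contains a sequence $u_i$ with the following property. There are $c\in(0,1]$ and continuous functions $\zeta_i$ such that $\|\zeta_i\|\le2$, $\langle\zeta_i,u_i\rangle\ge c$, and $\langle\zeta_i,g\rangle\to0$ for every $g\in L^1$.*

*Proof.* Let $\Pi_i$ be conditional expectation under $m$ on dyadic intervals of length $2^{-i}$. Each $\Pi_i$ has finite rank and the set is bounded but not totally bounded. Hence there are $c\in(0,1]$ and members $u_i$ with $\|u_i-\Pi_iu_i\|_1\ge2c$ for every $i$.

Put $s_i=\operatorname{sign}(u_i-\Pi_iu_i)$ and $\zeta_i^\circ=s_i-\Pi_is_i$. Then $|\zeta_i^\circ|\le2$, $\langle\zeta_i^\circ,u_i\rangle\ge2c$, and
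$$|\langle\zeta_i^\circ,g\rangle|\le\|g-\Pi_ig\|_1\to0.$$
Choose continuous $\zeta_i$, bounded by $2$, with $\langle|\zeta_i-\zeta_i^\circ|,1+u_i\rangle\le\min(c,1/i)$. The differences are bounded and tend to zero in $L^1$, so the required properties persist. ∎

### A.3 The Lower-Bound Construction

**Proposition 1.** *Let $\mathcal U\subset L^1$ be a Souslin set of weights that is not σ-precompact, and suppose $\langle y,u\rangle\le\theta<1$ on $\mathcal U$. Let $\widehat\psi_n$ be consistent on $\mathcal M_{\rm an}$, and let $b<(1-p)(1-\theta)$. Then some $u\in\mathcal U$ and some complete $q\in\mathcal K$ satisfy*
$$\limsup_nP_{q,u}\{\widehat\psi_n>\psi(q,u)+b\}=1.$$
*The kernel $q$ can be chosen arbitrarily close in $L^1([0,1]^2)$ to any given member of $\mathcal K$.*

*Proof.* We construct a Polish space of populations in which both completeness and failure are generic.

**Step 1: The space.** Write $\mathcal U=\{u_t:t\in E_0\}$, with $E_0$ Polish and $t\mapsto u_t$ continuous. Delete every open subset of $E_0$ whose image is σ-precompact. By second countability, the whole deleted set has σ-precompact image. The remainder $E$ is therefore closed and nonempty.

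No nonempty relatively open subset $E\cap O$ has precompact image. Otherwise $O$ would have σ-precompact image and would have been deleted. Define
$$\mathcal X=\{(q,t)\in\mathcal K\times E:\ Qu_t=q(\cdot\mid1)\}.$$
This set is closed in $\mathcal K\times E$, hence Polish. It is nonempty because $q\equiv1$ satisfies the constraint.

**Step 2: Completeness is generic.** For a monomial $f$, set
$$f_t(y)=f(y)-\frac{f(1)-\langle f,u_t\rangle}{1-\langle y,u_t\rangle}\,y.$$
Then $f_t(1)=\langle f_t,u_t\rangle$, and $t\mapsto f_t$ is continuous in the uniform norm. Let $\mathcal A_{f,j}$ contain those $(q,t)\in\mathcal X$ for which some continuous $\phi$ satisfies
$$\Big\|\int\phi(v)q(v\mid\cdot)\,dv-f_t\Big\|<1/j.$$
This set is open.

To prove density, replace $q$ by $q+sf_t(y)\cos(\pi lv)$. For small $s>0$ this remains in $\mathcal X$ for every $l\ge1$. With $\phi=2\cos(\pi lv)/s$, the integral becomes
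$$f_t(y)+\frac2s\int\cos(\pi lv)q(v\mid y)\,dv.$$
The second term tends to zero uniformly as $l\to\infty$, by the Riemann–Lebesgue lemma and uniform continuity of $q$.

Now suppose $(q,t)$ belongs to every $\mathcal A_{f,j}$ and $Qg=0$. Then $\langle g,f_t\rangle=0$ for all monomials $f$. Since moments determine finite signed measures on $[0,1]$,
$$gm\,dy=\beta(\delta_1-u_tm\,dy),\qquad \beta=\frac{\langle g,y\rangle}{1-\langle y,u_t\rangle}.$$
The left side has no atom, so $\beta=0$ and $g=0$. Thus $q$ is complete.

**Step 3: Failure at some large sample size is open.** Define
$$\mathcal B_N=\big\{(q,t)\in\mathcal X:\ P_{q,u_t}\{\widehat\psi_n>\psi(q,u_t)+b\}>1-1/N\ \text{ for some }n\ge N\big\}.$$
At any member, the probability inequality survives a sufficiently small increase in $b$. The estimand is continuous on $\mathcal X$, and the law of any fixed number of records is continuous in total variation. Hence $\mathcal B_N$ is open.

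**Step 4: Failure is dense.** Fix $(q,t)\in\mathcal X$ and a neighborhood $\mathcal O$. Choose $\eta>0$ with $7\eta<\min q$ and an open set $U\ni t$ such that $\mathcal O$ contains every $(\tilde q,s)\in\mathcal X$ with $\|\tilde q-q\|<7\eta$ and $s\in U$. Shrink $U$ so that
$$\|Qu_s-Qu_t\|\le(1-\theta)\eta\qquad(s\in U).$$

By Step 1 and Lemma 3, choose $t_i\in U$, $u_i=u_{t_i}$, and the corresponding $c,\zeta_i$. Pass to a subsequence on which $u_im\,dy$ converges weakly to a probability measure $\nu$. Then $Qu_i\to Q\nu$ uniformly, and the same holds for every other kernel in $\mathcal K$. Moreover,
$$\nu\{1\}\le\int y\,d\nu\le\theta,\qquad \|Q\nu-q(\cdot\mid1)\|\le(1-\theta)\eta.$$
Lemma 2 gives $\bar q\in\mathcal K$ with $\|\bar q-q\|<2\eta$ and $\bar Q\nu=\bar q(\cdot\mid1)$.

*A smooth population with strong selection.* Put $\gamma=c\eta/8$, and choose $\xi>0$ with $b+2\xi<(1-p)(1-\theta)$. The weights proportional to $(1+y)^l$ concentrate at $1$ as $l\to\infty$. Choose one, $u'$, with
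$$\|\bar Qu'-\bar q(\cdot\mid1)\|\le\gamma,\qquad (1-p)(\langle y,u'\rangle-\theta)>b+2\xi.\tag{4}$$
By Lemma 1, choose a complete real-analytic $q'$ with $\|q'-\bar q\|\le\gamma$. The triangle inequality gives
$$\|Q'u'-Q'\nu\|\le3\gamma,\qquad\|Q'u'-q'(\cdot\mid1)\|\le3\gamma.$$
The population $P'=P_{q',u'}$ belongs to $\mathcal M_{\rm an}$; call its effect $\psi'$. By consistency, we can fix $n\ge N$ with
$$P'(\widehat\psi_n>\psi'-\xi)>1-1/N.\tag{5}$$

*Imitating it with the weights $u_i$.* Put $\Delta_i=Q'u'-Q'u_i$. These functions integrate to zero, converge uniformly, and eventually have norm at most $4\gamma$. Define
$$\tilde q_i(v\mid y)=q'(v\mid y)+\frac{\zeta_i(y)\Delta_i(v)}{\langle\zeta_i,u_i\rangle}.$$
For large $i$, $\|\tilde q_i-q'\|\le8\gamma/c=\eta$. Thus $\|\tilde q_i-q\|<4\eta$ and $\tilde q_i\in\mathcal K$. By construction,
$$\tilde Q_iu_i=Q'u',\qquad\|\tilde Q_iu_i-\tilde q_i(\cdot\mid1)\|\le3\gamma+\eta<2\eta.$$
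Apply Lemma 2 to $\tilde q_i$ and $u_im\,dy$, with a sufficiently small $\delta<1/i$. We obtain $q_i$ such that
$$Q_iu_i=q_i(\cdot\mid1),\qquad\|q_i-\tilde q_i\|<3\eta,\qquad\|Q_iu_i-Q'u'\|<1/i.$$
In particular, $(q_i,t_i)\in\mathcal O$.

The kernels $q_i$ are uniformly bounded and converge weak* to $q'$ in $L^\infty([0,1]^2)$. Indeed, $\zeta_i\to0$ weak*, $\Delta_i$ converges uniformly, and $q_i-\tilde q_i$ is supported on a set of vanishing measure. The densities of both kinds of enriched record therefore converge weak* to those under $P'$.

The same holds for their products at our fixed $n$. Convergence is immediate against products of integrable test functions, and these span a dense subspace of $L^1$. Hence the probability of each fixed event converges to its value under $P'$, including for a randomized estimator.

The last term of (3) also converges. By (4), $\psi'-\xi>\psi(q_i,u_i)+b$ for large $i$. Together with (5), this gives $(q_i,t_i)\in\mathcal B_N\cap\mathcal O$ for large $i$.

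**Step 5: Conclusion.** By Baire's theorem, the intersection of all $\mathcal A_{f,j}$ and all $\mathcal B_N$ is dense in $\mathcal X$. Each member has a complete kernel and satisfies the claimed limit superior.

Finally, take any $q\in\mathcal K$ and $t\in E$. Lemma 2 produces a member of $\mathcal X$ by a bounded change of $q$ on an arbitrarily short interval of $y$. Density then gives the approximation claim. ∎

### A.4 Proof of Theorem 3

Fix an arm and condition on its sample size.

**Uniqueness.** Exclusion and randomization give $M(\rho)=0$. Suppose $g\ge0$ is integrable and $M(g)=0$. Moments determine finite signed measures on a cube, so $\mathbb E_P[g-\rho\mid X,Z]=0$. Assumption 1(iv) gives $g=\rho$.

**Sampling error.** Let $J=2^{k(d+1)}$ be the number of cells. For any function $0\le t\le1$, Cauchy–Schwarz gives
$$\mathbb E\sum_C|(\widehat P-P)(t1_C)|\le\sqrt{J/\underline n}.$$
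The same bound holds for the cell masses of $\widehat G-G$, and OBS moments have expected error at most $\underline n^{-1/2}$. By the choice of $k$, the objectives (1) and (2), and the mean $\widehat{\mathbb E}_P[Yg]$, differ from their population versions by $O_p(2^{-k})$ uniformly over $\mathcal S_k$.

Let $\Pi_k$ now denote cellwise conditional expectation under $P_W$, set to zero on null cells. Put $\rho_k=\Pi_k(\rho\wedge k)\in\mathcal S_k$. Then $\rho_k\to\rho$ in $L^1(P_W)$.

**Case (A).** Since $\Phi(s)/s$ is nondecreasing,
$$M(\rho_k)\le M(\Pi_k\rho)+\mathbb E_P(\rho-k)_+\le M(\Pi_k\rho)+\frac{k}{\Phi(k)}\mathbb E_P\Phi(\rho).$$
Under the first approximation condition, $M(\Pi_k\rho)\le\|\rho-\Pi_k\rho\|_1=O(\omega_k)$.

Under the second, put $\bar t_j(w)=\mathbb E_P[t_j\mid W=w]$. The degree of $t_j$ is at most $j$, so $\bar t_j$ varies by at most $j2^{-k}+O(\omega_k)$ on each cell, uniformly in $j$. The identity
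$$\mathbb E_P[(\rho-\Pi_k\rho)\bar t_j]=\mathbb E_P[\rho(\bar t_j-\Pi_k\bar t_j)]$$
gives $M(\Pi_k\rho)=O(2^{-k}+\omega_k)$.

In both cases $M(\rho_k)=O(\lambda_k^2)$. Jensen's inequality gives $\mathbb E_P\Phi(\rho_k)\le\mathbb E_P\Phi(\rho)$. Comparing the minimizer with $\rho_k$ yields
$$M(\widehat g)+\lambda_k\mathbb E_P\Phi(\widehat g)\le\lambda_k\mathbb E_P\Phi(\rho)+O_p(\lambda_k^2).$$
Thus $M(\widehat g)=o_p(1)$ and $\mathbb E_P\Phi(\widehat g)\le\mathbb E_P\Phi(\rho)+o_p(1)$.

**Case (B).** Let $h=dG/dP_W$, which exists because $G\le F$. The population penalty is $\mathbb E_P(g-\Gamma-\Gamma\Pi_kh)_+$, and it vanishes at $\rho_k$. Also, $M(\rho_k)\le\|\rho_k-\rho\|_1\to0$. Comparing objectives and using $\Pi_kh\to h$ in $L^1$ gives
$$M(\widehat g)=o_p(1),\qquad\mathbb E_P(\widehat g-\Gamma-\Gamma h)_+=o_p(1).$$

**Passing to the limit.** In either case, every subsequence has a further subsequence on which these statements hold almost surely. Along it, $\widehat g$ is uniformly integrable. By the Dunford–Pettis theorem, it is relatively weakly compact in $L^1(P_W)$.

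Every weak limit is nonnegative and has $M=0$, so it equals $\rho$. Therefore
$$\mathbb E_P[Y\widehat g]\to\mathbb E_P[Y\rho]=\mathbb E[Y(a)\mid\mathrm{OBS}]$$
in probability. The sampling bound transfers this to $\widehat\mu_a$. Subtracting the arms completes the proof. ∎

### A.5 Proof of Theorem 1

**(ii) ⇔ (iii).** Let $\Pi_k$ denote dyadic averaging under Lebesgue measure. The error $\|r-\Pi_kr\|_1$ is at most twice the best cellwise approximation error.

If compact sets $K_j$ cover $\mathcal G$, then $e_j(k)=\sup_{r\in K_j}\|r-\Pi_kr\|_1\to0$. The sequence
$$\omega_k=2^{-k}+\sum_j2^{-j}\min\{1,e_j(k)\}$$
satisfies (iii). Conversely, under (iii) we may take $\omega_k>0$. The sets
$$\{r:\|r\|_1\le j,\ \|r-\Pi_kr\|_1\le j\omega_k\text{ for all }k\},\qquad j\ge1,$$
are closed and totally bounded, and they cover $\mathcal G$.

**(ii) ⇒ (i).** Compact subsets of $L^1$ are uniformly integrable. Choose $s_j\ge j$ such that $\int(r-s_j)_+\le2^{-j}$ on $K_1\cup\dots\cup K_j$, and put
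$$\Phi(s)=s+\sum_j(s-s_j)_+.$$
This function is finite, increasing, convex and superlinear, and $\int\Phi(r)<\infty$ for every $r\in\mathcal G$. Trial outcome densities in $\mathcal M$ are bounded. Hence Theorem 3(A) applies with this $\Phi$ and the sequence from (iii).

**(i) ⇒ (ii).** Suppose $\mathcal G$ is not σ-precompact. Since it is closed under rescaling, neither is $\{r\in\mathcal G:\int r=1\}$. This slice is the union over $j\ge3$ of the Souslin sets
$$\Big\{r\in\mathcal G:\ \int r=1,\quad r\ge2/j,\quad\int yr\le1-2/j\Big\}.$$
One of them is not σ-precompact. For that $j$, take $m=1$ and $p=1/j$, and let $\mathcal U$ be its image under $r\mapsto(r-p)/(1-p)$. These are weights with means at most $\theta=(1-2p)/(1-p)<1$.

An estimator consistent on $\mathcal M(\mathcal G)$ is consistent on $\mathcal M_{\rm an}$, because $\mathcal G$ is uncapped. Proposition 1, with $b>0$, gives a population at which it fails. There $r_1\in\mathcal G$ by construction, and $r_0\in\mathcal G$ because it is positive and real-analytic. This contradicts (i). ∎

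### A.6 Proof of Theorem 2

For (a), use Theorem 3(A) with $\Phi(s)=s^2$ and $\omega_k=2^{-k}$ on $\mathcal M_{\rm an}$. Use Theorem 3(B) with $\Gamma=2$ on $\mathcal M_\varepsilon$.

For (b), choose $m(y)\propto e^{-\lambda y}$ with mean below $\varepsilon/3$, and let
$$\mathcal U=\{u\in C[0,1]:\ \langle u,1\rangle=1,\ \|u-1\|_\infty<\varepsilon\}.$$
This set is Polish in the uniform topology, hence Souslin in $L^1$. Its means are at most $\theta=2\varepsilon/3$.

If countably many $L^1$-compact sets covered $\mathcal U$, Baire's theorem would put a relative uniform ball inside one of them. Such a ball contains
$$u+s\{\cos(\pi ly)-\langle\cos(\pi ly),1\rangle\},\qquad l\ge1,$$
for some fixed $u$ and $s>0$. This sequence converges weakly to $u$ but stays a positive $L^1$ distance from it. It has no convergent subsequence, so $\mathcal U$ is not σ-precompact.

Choose $\sigma$ so small that both trial correlations exceed $1-\varepsilon$ when $q=\kappa$. This is possible because they tend to one as $\sigma\to0$. They remain above $1-\varepsilon$ when $q$ is close enough to $\kappa$ in $L^1$.

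Apply Proposition 1 with such a $q$ and $b=1-p-\varepsilon<(1-p)(1-\theta)$. The resulting $r_1$ is continuous and within $\varepsilon$ of one. So is its conditional average $r_0$. The population therefore belongs to $\mathcal M_\varepsilon$, and its OBS treated fraction is $p$. ∎

### A.7 Proof of Corollary 1

The treatment-probability bound gives $F\le\Gamma G$, so Theorem 3(B) applies.

Now take any population in $\mathcal M(\mathcal G)$ and replace its OBS treatment by an independent fair coin. The new population satisfies the bound. It has the same $\psi$, the same trial law, and the same OBS law of $Z$. An estimator using only those inputs and consistent under the bound would therefore be consistent on all of $\mathcal M(\mathcal G)$. This contradicts Theorem 1. ∎
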